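# Approximate Implication with d-Separation: A Short Proof by Coloring

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network is specified by a list of conditional independence (CI) statements, its recursive basis. Kenig showed that if the basis implies a CI exactly, then in every polymatroid the conditional mutual information of that CI is at most the sum of those of the basis. We give a self-contained proof in two short steps. A single probability distribution turns the exact implication into a coloring of the variables, and a telescoping sum turns the coloring into the inequality. The proof needs neither the I-measure nor the soundness and completeness of d-separation. We prove the theorem as stated in Kenig's journal paper. The conference paper assumes the implication only for positive polymatroids, and we show that this form of the statement is false.

## 1 Introduction

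A conditional independence (CI) statement $A\perp B\mid C$ says that once $C$ is known, $A$ carries no information about $B$. A Bayesian network is built from one such statement per variable. These statements form its *recursive basis* $\Sigma$, and the *implication problem* asks which other CIs $\tau$ follow from them.

A basis learned from data holds only up to an error, which can be measured by conditional mutual information. The *relaxation problem* asks whether the total error $h(\Sigma)$ of the antecedents controls the error $h(\tau)$ of the consequent. The main theorem of Kenig [4, 5] says that for a recursive basis it does, with factor one.

**Results.** We give a new proof of this theorem, for all polymatroids, all recursive bases and all consequents. It consists of two lemmas. Lemma 5.2 applies the exact implication to one explicit distribution and obtains a coloring of the variables. Lemma 6.1 adds the colored variables one at a time, and shows that the $i$th raises the information between the two colors by at most the error of the $i$th antecedent. Only the definition of CI, the chain rule and nonnegativity are used.

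The statement in [4] needs a correction. Its Theorem 4.1 assumes the exact implication only for *positive* polymatroids, and Example 4.2 below refutes it in that form. The journal version [5, Theorem 4.3] assumes the implication for all polymatroids, and this is the theorem we prove. It includes the guarantee for d-separation announced in [4].

**Related Work.** Relaxation was introduced by Kenig and Suciu [6]. The argument in [4] is an induction with three cases, carried out on the atoms of the I-measure [11]. The journal version [5] reports a simplified proof related to d-separation, and quotes the soundness and completeness of that criterion. Our comparison with [5] rests on this description, and not on the text of its proof.

Soundness of d-separation is due to Verma and Pearl [10], and processing the variables in order is familiar from that work. Steudel, Janzing and Schölkopf [9] prove exact soundness for submodular information measures. Completeness is due to Geiger and Pearl [2]. They choose a minimal active trail, show that the paths attached to it are disjoint, and evaluate a Gaussian determinant. Khanna et al. [7, Lemma 57] argue with supports, as we do, but also build their distribution along a chosen path.

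Our coloring is a form of the partition of an ancestral set in the moralization criterion of Lauritzen et al. [8]; see also Fritz and Klingler [1]. The step we have not seen elsewhere is to obtain this partition as an *outcome* of a distribution. It removes all reasoning about paths from the proof.

For entropies of distributions, the bound also follows from a standard divergence argument. One has $h(\Sigma)=D(p\|q)$, where $q$ is the product of the parent conditionals of $p$, and $D(p\|q)\ge h(\tau)$ because $q$ satisfies $\tau$. This does not prove the theorem, since for $n\ge4$ some polymatroids are not even limits of entropies [12].

**Organization.** Sections 2 and 3 fix notation, and Section 4 states the theorem. Sections 5 and 6 contain its entire proof. Section 7, which that proof does not use, translates the result into the language of d-separation. Section 8 concludes.

## 2 Preliminaries

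Let $[n]=\{1,\dots,n\}$ and $[0]=\emptyset$. We identify variables with their indices, write $AB$ for $A\cup B$, and write $i$ for $\{i\}$.

### 2.1 Conditional Independence

A CI is a triple $(A;B|C)$ of subsets of $[n]$. Finitely valued random variables $X_1,\dots,X_n$ *satisfy* it if, for all $x,y,z$,

$$P(X_A{=}x,X_B{=}y,X_C{=}z)\,P(X_C{=}z)=P(X_A{=}x,X_C{=}z)\,P(X_B{=}y,X_C{=}z).\tag{1}$$

### 2.2 Background on Information Theory

A *polymatroid* is a monotone submodular function $h:2^{[n]}\to\mathbb R$ with $h(\emptyset)=0$. The set of polymatroids is $\Gamma_n$. Put $h(A|C)=h(AC)-h(C)$ and

$$I_h(A;B|C)=h(A|C)-h(A|BC).$$

This quantity is symmetric in $A$ and $B$, and it is nonnegative by submodularity and monotonicity. In particular, enlarging $C$ cannot increase $h(A|C)$. Expanding the definition gives the *chain rule*

$$I_h(AD;B|C)=I_h(A;B|C)+I_h(D;B|AC).\tag{2}$$

Applying it in both orders and dropping a nonnegative term gives

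$$I_h(A;B|C)\le I_h(AD;B|C),\qquad I_h(A;B|CD)\le I_h(AD;B|C).\tag{3}$$

The entropy function $h(S)=H(X_S)$ of finitely valued random variables is a polymatroid, and $I_h(A;B|C)=0$ exactly when (1) holds [11].

### 2.3 Bayesian Networks

Fix a directed acyclic graph on $[n]$ in which node $i$ has parent set $\pi(i)\subseteq[i-1]$. Its *recursive basis* is $\Sigma=\{\sigma_1,\dots,\sigma_n\}$, where

$$\sigma_i=\big(i\,;\,[i-1]\setminus\pi(i)\,\big|\,\pi(i)\big).$$

## 3 The Relaxation Problem

For $\tau=(A;B|C)$, write $h(\tau)=I_h(A;B|C)$, and let $h(\Sigma)=\sum_i h(\sigma_i)$. By definition,

$$h(\sigma_i)=h(i\,|\,\pi(i))-h(i\,|\,[i-1]).\tag{4}$$

**Definition 3.1.** Let $K\subseteq\Gamma_n$. We write $K\models_{EI}\Sigma\Rightarrow\tau$ (*exact implication*) if every $h\in K$ with $h(\Sigma)=0$ has $h(\tau)=0$. We write $K\models h(\Sigma)\ge h(\tau)$ (*approximate implication* with factor one) if this inequality holds for every $h\in K$.

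Removing the elements of $C$ from $A$ and $B$ does not change $h(\tau)$. We therefore assume that $A$ and $B$ are disjoint from $C$. They may intersect each other.

## 4 Formal Statement of Results

**Theorem 4.1** (Kenig [4, 5]). *For every recursive basis $\Sigma$ and every CI $\tau=(A;B|C)$,*

$$\Gamma_n\models_{EI}\Sigma\Rightarrow\tau\qquad\text{iff}\qquad\Gamma_n\models h(\Sigma)\ge h(\tau).$$

The direction from right to left holds because $h(\tau)\ge0$. The other direction is Lemma 5.2 followed by Lemma 6.1.

In [4], the left side has $\Delta_n$ in place of $\Gamma_n$. Here $\Delta_n$ is the set of *positive* polymatroids, those whose I-measure is nonnegative on every atom. That hypothesis is too weak.

**Example 4.2.** Take the graph $1\to3\leftarrow2$ and $\tau=(1;2|3)$, so that $h(\Sigma)=I_h(1;2|\emptyset)$. The atom common to all three variables has I-measure

$$I_h(1;2|\emptyset)-I_h(1;2|3)=h(\Sigma)-h(\tau).$$

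This is nonnegative on $\Delta_3$, so $\Delta_3\models_{EI}\Sigma\Rightarrow\tau$. However, if $X_1,X_2$ are independent fair bits and $X_3=X_1\oplus X_2$, then $h(\Sigma)=0$ and $h(\tau)=1$.

The example falls under Case 2 of the proof in [4], which applies the induction hypothesis to a consequent that still mentions $X_n$. The same feature of this graph is noted, in another context, in [9, Section 6].

## 5 Properties of Exact Implication

**Definition 5.1.** A coloring $c:[n]\to\{0,1,*\}$ *separates* $\tau=(A;B|C)$ if:

- **(a)** $c=0$ on $A$, $c=1$ on $B$, and no node of $C$ has color $*$;
- **(b)** whenever $c(i)\ne*$, every parent of $i$ outside $C$ has color $c(i)$.

**Lemma 5.2.** *If $\Gamma_n\models_{EI}\Sigma\Rightarrow\tau$, then some coloring separates $\tau$.*

*Proof.* Color the nodes $1,\dots,n$ in order, at random. If $\pi(i)\subseteq C$, let $c(i)$ be a fresh fair bit. Otherwise, let $c(i)$ be the common color of the nodes in $\pi(i)\setminus C$, or $*$ if their colors differ. Every outcome satisfies (b). To find one that satisfies (a), define

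$$X_i=\begin{cases}c(i)& i\notin C,\\ \mathbf 1[c(i)=*]& i\in C.\end{cases}$$

If $\pi(i)\subseteq C$, then $X_i$ is a fresh bit or a constant. Otherwise, $X_i$ is a function of $X_{\pi(i)\setminus C}$. In both cases $\sigma_i$ is satisfied. Hence, by the hypothesis applied to their entropy function, these variables satisfy $\tau$.

When all the bits are $0$, all the colors are $0$, and likewise for $1$. Thus, writing $0$ and $1$ also for constant vectors,

$$P(X_A=0,\ X_C=0)>0\qquad\text{and}\qquad P(X_B=1,\ X_C=0)>0.$$

By (1), the event $\{X_A=0,\ X_B=1,\ X_C=0\}$ has positive probability. This event is exactly (a). $\square$

## 6 Approximate Implication for Recursive CIs

**Lemma 6.1.** *If a coloring $c$ separates $\tau$, then $h(\tau)\le h(\Sigma)$ for every $h\in\Gamma_n$.*

*Proof.* Let $U$ and $V$ be the sets of nodes outside $C$ with colors $0$ and $1$, respectively. Put

$$\varphi_i=I_h\big(U\cap[i]\,;\,V\cap[i]\,\big|\,C\cap[i]\big).$$

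Then $\varphi_0=0$. Since $A\subseteq U$ and $B\subseteq V$, (3) gives $h(\tau)\le\varphi_n$. So it suffices to show that $\varphi_i\le\varphi_{i-1}+h(\sigma_i)$ for every $i$.

If $c(i)=*$, then $i\notin UVC$ and $\varphi_i=\varphi_{i-1}$. Otherwise, by symmetry, suppose that $c(i)=0$. Let $U',V',C'$ be the intersections of $U,V,C$ with $[i-1]$. Passing from $\varphi_{i-1}$ to $\varphi_i$ adds $i$ to either $U'$ or $C'$. In both cases, (3) and then (2) give

$$\begin{aligned}
\varphi_i&\le I_h(U'i\,;V'\,|\,C')\\
&=\varphi_{i-1}+h(i\,|\,U'C')-h(i\,|\,U'V'C')\\
&\le\varphi_{i-1}+h(i\,|\,\pi(i))-h(i\,|\,[i-1]).
\end{aligned}$$

The last step holds because $\pi(i)\subseteq U'C'$ by (b), and $U'V'C'\subseteq[i-1]$. By (4), the last line equals $\varphi_{i-1}+h(\sigma_i)$. $\square$

This completes the proof of Theorem 4.1.

### Tightness of Bound

The following example from [4] shows that the factor one is optimal. Let $\pi(i)=[i-1]\setminus\{1\}$ and $\tau=(1;\{2,\dots,n\}|\emptyset)$, with $n\ge2$. By the chain rule, $h(\tau)=h(\Sigma)$ for every $h$. Both sides are positive when all the variables equal one fair bit.

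## 7 Approximate Implication for d-Separated CIs

For completeness, we check that colorings describe the usual graphical criterion. This is essentially the equivalence proved in [8].

Let $\mathrm{An}(S)$ consist of $S$ and its ancestors. A *trail* is a sequence of nodes in which consecutive nodes are adjacent. We allow repeated nodes, which does not change the criterion (cf. [3, Lemma 1]). An inner position of a trail is *head-to-head* if both of its edges point to it. A trail is *active* if the nodes at head-to-head positions lie in $\mathrm{An}(C)$ and the nodes at all other inner positions lie outside $C$. For pairwise disjoint $A,B,C$, the set $C$ *d-separates* $A$ from $B$ if no active trail joins them.

**Proposition 7.1.** *For pairwise disjoint $A,B,C$, the set $C$ d-separates $A$ from $B$ iff some coloring separates $(A;B|C)$.*

*Proof.* Let $W=\mathrm{An}(ABC)$.

Suppose that $c$ is a separating coloring. By (a) and (b), no node of $W$ has color $*$. An active trail from $A$ to $B$ lies in $W$, since following its arrows from any position leads to an endpoint or a head-to-head position. Moreover, the tail of each of its edges is outside $C$. By (b), $c$ is constant along the trail, contradicting (a).

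Conversely, suppose that $C$ d-separates $A$ from $B$. Let $R$ be the set of nodes outside $C$ reached from $A$ by an active trail, so that $A\subseteq R$ and $B\cap R=\emptyset$. Extending a trail by one edge shows that

$$\text{every child of a node of }R\text{ lies in }R\cup C.\tag{5}$$

Give color $*$ to the nodes outside $W$. Give $i\in W$ color $0$ if $i$ or one of its parents is in $R$, and color $1$ otherwise. By (5), a node of $W\setminus C$ has color $0$ iff it is in $R$. This proves (a), and also (b) when $c(i)=1$.

It remains to show that $j\in R$ whenever $c(i)=0$ and $j\in\pi(i)\setminus C$.

- If $i\in C$, take an active trail from $A$ to a parent of $i$ in $R$, and append $i,j$.
- If $i\in\mathrm{An}(C)\setminus C$, take an active trail from $A$ to $i$, and append $j$. The node $i$ is permitted whether or not it becomes head-to-head.
- If $i\notin\mathrm{An}(C)$, then by (5), $i$ and all its descendants lie in $R$, and so outside $BC$. Since $i\in W$, there is a directed path from $i$ to $A$. Reverse it and append $j$.

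In each case we obtain an active trail from $A$ to $j$. $\square$

With Lemmas 5.2 and 6.1, this shows that $C$ d-separates $A$ from $B$ iff $I_h(A;B|C)\le h(\Sigma)$ for every $h\in\Gamma_n$.

## 8 Conclusion and Discussion

Exact implication from a recursive basis yields a coloring, and a coloring yields approximate implication with factor one. The hypothesis is used only once, on a distribution with at most three values per variable that depends only on the graph and on $C$. The inequality for all polymatroids therefore already follows from exact implication for such distributions. The soundness and completeness of d-separation are not inputs to the argument; with Proposition 7.1, they follow from it.
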